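# Coupled and k-Sided Placements by Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract** A job in a data center typically draws on several nodes at once, one for each service it needs. The *k-Sided Placement* problem models this situation, and *Coupled Placement* is the case $k=2$. For feasible instances with nonnegative demands and explicitly listed placements, Korupolu, Meyerson, Rajaraman and Tagiku showed that all jobs can be placed in polynomial time, at no more than the optimal cost, if capacities are multiplied by $k+1$. We give a simpler proof of this theorem, including its sharper additive form. The proof rests on one averaging step: some node has room for the *entire support* of an extreme point of the linear relaxation. It never fixes a variable to 1, updates a capacity, or asks which capacity constraints are tight, and it has no case analysis.

For the maximization version, under the same input conventions, the same authors obtained ratios of $O(k^2)$ in general and $15+\epsilon$ for $k=2$ by rounding a fractional local optimum. We show that three passes over the input give ratios of $(k+1)^2$ and $9$.

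## 1 Introduction

When computation and storage reside on different machines, a scheduler must find each job a node of both kinds. The two choices interact, because the cost of running the job depends on the pair and each node has a capacity of its own. With $k$ kinds of service, a job occupies $k$ nodes and competes with a different set of jobs at each.

Korupolu, Meyerson, Rajaraman and Tagiku [11] formalized this problem. Their main theorem says that optimal cost can be achieved with a capacity blowup of $k+1$. Their proof, like the other proofs of such bounds known to us, rests on a dichotomy: either some variable can be made integral, or some constraint can be given up.

In this paper we show that the dichotomy is unnecessary. The support of an extreme point consists of one placement per job, plus a surplus of at most as many placements as there are nodes. The smallest placements of the jobs together fit in the total capacity, and each surplus placement has size at most $k$ in suitable units. So the whole support overloads the *average* node by at most $k$. The least overloaded node can therefore always be forgotten, and we repeat until no node is left.

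### 1.1 Problem definition

An instance of *k-sided placement* has a set $T$ of $n$ jobs and a set $V$ of $m$ nodes, partitioned into sides $S_1,\dots,S_k$. Node $u$ has capacity $C(u)\ge 0$. An *option* $e$ consists of a job $j(e)$ and a set $N(e)$ containing one node from each side. It has a value $f_e$ and a demand $d_{ue}\ge 0$ at each $u\in N(e)$. We put $d_{ue}=0$ for $u\notin N(e)$. All data are rational, and the set $E$ of options is listed in the input, matching the linear programs of [11], which have one variable per option.

The *load* of a set $F\subseteq E$ on node $u$ is
$$d_u(F)=\sum_{e\in F}d_{ue}.$$
In Min$k$SP the values are costs. We seek a cheapest set $A$ that contains exactly one option of each job and has $d_u(A)\le C(u)$ for all $u$. In Max$k$SP the values are profits. We seek a most profitable set that obeys the same capacities and contains at most one option of each job. The cases $k=2$ are MinCP and MaxCP.

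An option with $d_{ue}>C(u)$ for some $u$ belongs to no feasible solution, so we discard it. Let $D(u)$ be the largest remaining demand at $u$. A node with no positive demand constrains nothing, so we remove it from $V$ and from every $N(e)$. From now on,
$$0<D(u)\le C(u)\quad\text{and}\quad |N(e)|\le k .$$

### 1.2 Our Results

Deciding whether an instance of Min$k$SP is feasible is NP-hard. Following [11], we therefore call an algorithm an $\alpha$-approximation for Min$k$SP if, on every feasible instance, it places all jobs at no more than the optimal cost and loads each node $u$ to at most $\alpha C(u)$. Our main contribution is a short proof of Theorems 1 and 2 of [11] and of the additive refinement noted there.

- We give a $(k+1)$-approximation for Min$k$SP, and hence a 3-approximation for MinCP, in which node $u$ receives load at most $C(u)+kD(u)$ (Theorem 1).

The only outside result used is the textbook fact about extreme points stated in Section 2. By a separate argument, we also shorten the route to the second main result of [11] and improve its constant for $k=2$.

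- We give a deterministic combinatorial $(k+1)^2$-approximation for Max$k$SP, and hence a 9-approximation for MaxCP, with no capacity violation (Theorem 2).

This second algorithm uses local ratio in place of local search. We do not revisit the online results or the integrality gap of [11].

### 1.3 Related Work

For $k=1$, Theorem 1 is the result of Shmoys and Tardos [19] on generalized assignment. It builds on Lenstra, Shmoys and Tardos [13], from whom we take the idea of counting the nonzero coordinates of an extreme point. Turning such a count into a bound on total error is familiar from the Shapley–Folkman lemma [20]. Azar and Epstein [1] obtained the factor $k+1$ for $k$-dimensional scheduling by collapsing the dimensions into one, and our notion of size is in the same spirit.

Discarding constraints that can no longer be badly violated goes back to Beck and Fiala [6], and is developed as iterative relaxation in [12]. Karp et al. [10] used the idea to round a fractional assignment with additive error bounded by the largest column sum. This already gives the load bound of Theorem 1 if cost is ignored.

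The proofs closest to ours are those of [11] and of Linhares, Olver, Swamy and Zenklusen [14, Theorem 9], whose result on matroids with knapsack constraints contains Theorem 1. Both fix integral variables, and both drop a capacity constraint when the sum of $1-x_e$ over its variables is at most $k$. Bansal [2] adds concentration to roundings of this kind. Bérczi, Liu, Reis and Tarnawski [7] give a cost-preserving two-sided version for matroids, with error $2k$ times the largest entry. Harris and Srinivasan [9] reach an asymptotically smaller blowup of $O(\log k/\log\log k)$ through a considerably longer analysis based on the Lovász Local Lemma.

Max$k$SP is a column-sparse packing problem, so randomized rounding of a linear program gives ratio $O(k)$ [3, 8], which is better than ours for large $k$. Our algorithm combines two known techniques. The first is local ratio [5], in the form of Bar-Noy et al. [4], which Parekh and Pritchard [16] applied to hypergraph demand matching. The second is splitting a slightly infeasible solution by coloring its conflicts, due to Pritchard and Chakrabarty [17]. Pan and Goemans [15] give a combinatorial bicriteria algorithm for hypergraph demand matching, where an item has the same demand at all its nodes.

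## 2 The minimization version

We measure demand and capacity at each node $u$ in units of $D(u)$. Every demand is then at most 1, so
$$\sum_{u\in V}d_{ue}\le k\qquad\text{for all } e\in E. \tag{1}$$
For a set $F\subseteq E$ of options and a set $W\subseteq V$ of nodes, let $\mathrm{LP}(F,W)$ be the following program.

$$\begin{aligned}
\text{Minimize:}\quad & \sum_{e\in F} f_e x_e\\
\text{Subject to:}\quad & \sum_{e\in F:\,j(e)=j} x_e=1, && \forall j\in T,\\
& \sum_{e\in F} d_{ue}x_e\le C(u), && \forall u\in W,\\
& x_e\ge 0, && \forall e\in F.
\end{aligned}$$

The program $\mathrm{LP}(E,V)$ is a relaxation of Min$k$SP. We use the following standard fact; see [18].

**Fact 1** *Consider a rational linear program with nonnegative variables, $r$ further constraints, and a nonempty bounded feasible region. An optimal extreme point can be found in polynomial time, and every extreme point has at most $r$ nonzero coordinates.*

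### 2.1 A $(k+1)$-approximation algorithm for Min$k$SP

Algorithm PEEL starts with $F=E$ and $W=V$. While $W$ is nonempty, it performs both of the following steps.

1. **Shrink:** Find an optimal extreme point $x$ of $\mathrm{LP}(F,W)$, and replace $F$ by $\{e\in F: x_e>0\}$.
2. **Forget:** Remove from $W$ a node $u$ that minimizes $d_u(F)-C(u)$.

When $W$ is empty, each job takes its cheapest option in $F$.

**Lemma 1** *After step 1, some node $u\in W$ has $d_u(F)\le C(u)+k$.*

*Proof* Call $s_e=\sum_{u\in W}d_{ue}$ the *size* of option $e$. For each job choose one of its smallest options in $F$, and let $B$ be the set of these $n$ options. A minimum is at most a weighted average, so
$$\sum_{e\in B}s_e\;\le\;\sum_{e\in F}s_ex_e\;\le\;\sum_{u\in W}C(u),$$
where the second inequality is the sum of the capacity constraints. By Fact 1, $|F|\le n+|W|$. Thus at most $|W|$ options of $F$ lie outside $B$, and by (1) each has size at most $k$. Therefore
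$$\sum_{u\in W}d_u(F)\;=\;\sum_{e\in F}s_e\;\le\;\sum_{u\in W}\bigl(C(u)+k\bigr),$$
and the lemma follows. ∎

**Theorem 1** *If $\mathrm{LP}(E,V)$ is feasible, then* PEEL *places every job in polynomial time, at a cost of at most the optimum of $\mathrm{LP}(E,V)$. In the original units, each node $u$ receives load at most $C(u)+kD(u)\le (k+1)C(u)$. In particular,* PEEL *is a $(k+1)$-approximation for* Min$k$SP *and a 3-approximation for* MinCP.

*Proof* The point $x$ found in one round remains feasible for the next program. Hence all the programs are feasible and their optimal values never increase. The final choice of cheapest options is an optimal solution of $\mathrm{LP}(F,\emptyset)$, which gives the cost bound.

When node $u$ leaves $W$, Lemma 1 gives $d_u(F)\le C(u)+k$. The output is a subset of that $F$, so it obeys the same bound, which is $C(u)+kD(u)$ in the original units.

There is one round per node, and each solves a program obtained from $\mathrm{LP}(E,V)$ by deleting rows and columns. The running time is therefore polynomial. ∎

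The sides enter the proof only through (1). So if the nonnegative demands of each option sum to at most $\Delta$, in any choice of units, the same argument bounds each load by $C(u)+\Delta$ with no increase in cost.

**Comparison with earlier proofs.** PEEL is an iterative relaxation algorithm, and Fact 1 is the same linear algebra that underlies [6, 10, 11, 14]. The saving comes from Lemma 1, which holds at every extreme point, integral or not, and averages over all remaining nodes, tight or not. This removes three parts of the proofs in [11, 14].

- **The residual instance.** A job with a single option left simply stays in the program. There is no partial assignment or remaining capacity to maintain.
- **The progress argument.** We never show that a variable reaches 0 or 1. Every round removes a node, and a program with no nodes is solved job by job.
- **The charging scheme.** Those proofs distribute the quantities $1-x_e$ over the tight constraints, and then convert the resulting count into a load bound (Lemmas 5 and 6 of [11]). Lemma 1 bounds the load directly.

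The route through [10] also tracks which variables are still fractional. It further needs a strict error bound on rescaled job constraints to ensure that every job is placed, and an additional argument for the cost. Here the job constraints and the objective are never modified.

## 3 The maximization problems

We now measure demand at each node $u$ in units of $C(u)$, so that all capacities are 1 and all demands are at most 1. Number the options $1,\dots,M$ arbitrarily. For options $h$ and $e$, let
$$w(h,e)=[\,j(h)=j(e)\,]+\sum_{u\in N(h)}d_{ue},$$
where $[P]$ is 1 if $P$ holds and 0 otherwise. This measures how much $e$ consumes of the job and the nodes that $h$ needs. Algorithm THREEPASS proceeds as follows.

1. **Discount:** For $e=1,\dots,M$, set $g_e=\max\{0,\;f_e-\sum_{h<e}g_h\,w(h,e)\}$.
2. **Select:** Start with $A=\emptyset$. For $e=M,\dots,1$, add $e$ to $A$ if $g_e>0$, no option of $j(e)$ is in $A$, and $d_u(A)<1$ for all $u\in N(e)$.
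3. **Split:** For each node $u$ used by $A$, let $\ell(u)$ be the lowest-numbered $e\in A$ with $u\in N(e)$. In increasing order, give each $e\in A$ a color from $\{0,\dots,k\}$ that differs from the color of $\ell(u)$ for every $u\in N(e)$ with $\ell(u)\ne e$. Return the most profitable color class.

In step 3, option $e$ must avoid the colors of at most $k$ options, all of which precede it. A color is therefore always available.

**Lemma 2** *Every feasible solution $O$ satisfies $\sum_{e\in O}f_e\le (k+1)\sum_{e\in A}f_e$.*

*Proof* Since $w(e,e)\ge 1$, step 1 gives $f_e\le\sum_h g_h\,w(h,e)$ for every $e$. Since $O$ is feasible, $\sum_{e\in O}w(h,e)\le 1+k$ for every $h$. Hence
$$\sum_{e\in O}f_e\le (k+1)\sum_h g_h .$$
Each $e\in A$ has $g_e>0$, and so $f_e=g_e+\sum_{h<e}g_h\,w(h,e)$. Summing over $A$,
$$\sum_{e\in A}f_e=\sum_h g_h\Bigl([h\in A]+\sum_{e\in A,\ e>h}w(h,e)\Bigr).$$
Suppose $g_h>0$ and $h\notin A$. Then the options $e>h$ of $A$ either include an option of $j(h)$, or put load at least 1 on a node of $N(h)$. So every positive $g_h$ has coefficient at least 1, and $\sum_{e\in A}f_e\ge\sum_h g_h$. ∎

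**Lemma 3** *Every color class is a feasible solution.*

*Proof* The set $A$ contains at most one option of each job. Fix a color class and a node $u$ used by $A$. If the class contains $\ell(u)$, then no other member uses $u$, and the load is at most 1. Otherwise, all members that use $u$ were already in $A$ when $\ell(u)$ was considered in step 2. At that moment $d_u(A)<1$. ∎

**Theorem 2** THREEPASS *is a polynomial-time $(k+1)^2$-approximation for* Max$k$SP*, and a 9-approximation for* MaxCP.

*Proof* The output is feasible by Lemma 3. It carries at least a $1/(k+1)$ fraction of the profit of $A$, so Lemma 2 gives the ratio.

The number of arithmetic operations is clearly polynomial. If $Q$ is a common denominator of the scaled data, then by induction $Q^eg_e$ is an integer. Since also $0\le g_e\le|f_e|$, all numbers have polynomial length. ∎

## 4 Concluding remarks

The $(k+1)$-approximation for Min$k$SP follows from a bound on average overload that holds for every subset of the nodes. Forgetting the least overloaded node, one round at a time, turns it into a bound on every node. For Max$k$SP, one factor of $k+1$ pays for a selection that overfills each node by at most one option, and another pays for splitting it into feasible parts. It would be interesting to know whether an equally short argument gives a blowup below 3 for MinCP, or ratio $O(k)$ for Max$k$SP.
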